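# A SHORT PROOF OF THE BIRGE–WETS CONVERGENCE THEOREM FOR EXPECTATION FUNCTIONALS, WITH A CORRECTION AT THE BOUNDARY OF THE DOMAIN

Claude

*Autonomous unpublished manuscript*

The theorem of Birge and Wets on the approximation of probability measures is derived from one inequality, using only the definition of convergence in distribution and monotone convergence. The integrand is finite and continuous in the random parameter, locally Lipschitz in the decision uniformly in that parameter, and subject to their tail and feasibility conditions. Pointwise convergence holds everywhere, and epi-convergence holds when the effective domain is closed. Without closedness the published statement is false.

*Key words:* Stochastic Optimization, Epi-convergence, Convergence in Distribution, Extremal Measures

## 1. Introduction

We study the effect of replacing the probability measure $P$ in the problem

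$$\text{find } x\in\mathbb R^n \text{ that minimizes } E_f(x)=\int f(x,\omega)\,P(d\omega) \tag{1.1}$$

by measures $\{P_\nu,\ \nu=1,\dots\}$, so that the objective becomes

$$E_f^\nu(x)=\int f(x,\omega)\,P_\nu(d\omega). \tag{1.2}$$

All measures are Borel probability measures on a metric space $\Omega$, and $f:\mathbb R^n\times\Omega\to\mathbb R\cup\{+\infty\}$ is measurable in $\omega$. An integral is $+\infty$ whenever the positive part of its integrand is not integrable. The *effective domain* of (1.1) is

$$K=\{x\mid E_f(x)<+\infty\}.$$

Throughout, the $P_\nu$ *converge in distribution* to $P$, i.e. $\int g\,dP_\nu\to\int g\,dP$ for every bounded continuous $g$. The $E_f^\nu$ *epi-converge* to $E_f$ if at every $x$

$$\liminf_{\nu\to\infty}E_f^\nu(x^\nu)\ge E_f(x)\quad\text{for every sequence } x^\nu\to x, \tag{1.3}$$

$$\limsup_{\nu\to\infty}E_f^\nu(x^\nu)\le E_f(x)\quad\text{for some sequence } x^\nu\to x. \tag{1.4}$$

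Birge and Wets [3, Theorem 2.8], following Wets [14], give conditions for pointwise convergence and epi-convergence. We regard this as the main theorem of [3], since the convergence of the schemes in its Sections 4 to 7 is referred back to it. The statement needs one repair: (1.3) can fail on $(\operatorname{cl}K)\setminus K$. We prove everything else that it asserts. The proof is shorter because it never estimates the tails of the limit measure, and because it treats fixed and moving arguments together. It removes steps from a classical truncation argument and is not a new method.

The proof and a comparison with earlier ones come first (Section 2). We then give the counterexample and, for integrands that are uniformly Lipschitz on bounded subsets of $K$, show that closedness of $K$ is necessary as well as sufficient (Section 3). For such integrands, with $K$ closed and finite expectations at one point, the tail condition is not needed to pass to the limit in the minimizers (Section 4). Section 5 treats the other principal theorem of [3], on extremal measures, which also needs a correction.

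## 2. Convergence of expectation functionals

We use four conditions. Corollary 2.8 shows that they follow from those of [3].

**(2.1)** For $x\in K$, the function $f(x,\cdot)$ is real-valued and continuous.

**(2.2)** For $x\in K$, there is a constant $L$ such that $|f(x',\omega)-f(x,\omega)|\le L|x'-x|$ for all $\omega$ and all $x'\in K$ in some neighborhood of $x$.

**(2.3)** For $x\in K$ and $\varepsilon>0$, there is a Borel set $S$ on which $f(x,\cdot)$ is bounded and such that $\int_{\Omega\setminus S}|f(x,\omega)|\,P_\nu(d\omega)<\varepsilon$ for all large $\nu$.

**(2.4)** For $x\notin K$, we have $E_f^\nu(x)=+\infty$ for all $\nu$.

**2.5. Theorem.** *Suppose (2.1)–(2.4) hold. If $x^\nu\to x$, with $x$ and all $x^\nu$ in $K$, then $E_f(x)$ is finite and*

$$\lim_{\nu\to\infty}E_f^\nu(x^\nu)=E_f(x).$$

*Consequently the $E_f^\nu$ converge pointwise to $E_f$ on $\mathbb R^n$, condition (1.4) holds everywhere, and (1.3) holds at every point outside $(\operatorname{cl}K)\setminus K$. If $K$ is closed, the $E_f^\nu$ epi-converge to $E_f$.*

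**Proof.** Let $g=f(x,\cdot)$ and $g_k=\max(-k,\min(g,k))$. Given $\varepsilon>0$, take $S$ from (2.3) and let $k>0$ be *any* bound for $|g|$ on $S$. Then $g_k=g$ on $S$ and $|g-g_k|\le|g|$ everywhere. Thus, for large $\nu$,

$$|f(x^\nu,\cdot)-g_k|\le L|x^\nu-x|+|g|\,1_{\Omega\setminus S}. \tag{2.6}$$

Integrate with respect to $P_\nu$. Since $g_k$ is bounded and continuous, $\int g_k\,dP_\nu\to\int g_k\,dP$, and hence

$$\int g_k\,dP-\varepsilon\le\liminf_{\nu\to\infty}E_f^\nu(x^\nu)\le\limsup_{\nu\to\infty}E_f^\nu(x^\nu)\le\int g_k\,dP+\varepsilon. \tag{2.7}$$

The two middle terms are therefore finite, and they depend on neither $k$ nor $\varepsilon$. As $k\to\infty$, we have $\int g_k\,dP\to E_f(x)$ by monotone convergence of the positive and negative parts, the positive part of $g$ being integrable because $x\in K$. Letting $k\to\infty$ and then $\varepsilon\to0$ in (2.7) proves the first assertion.

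Constant sequences, with (2.4), give pointwise convergence and (1.4). In (1.3), the terms with $x^\nu\notin K$ equal $+\infty$. If $x\in K$, replacing those $x^\nu$ by $x$ cannot raise the lower limit, and the first assertion applies. If $x\notin\operatorname{cl}K$, all but finitely many terms equal $+\infty$. □

**2.8. Corollary** (the theorem of Birge and Wets, corrected). *Suppose $K$ coincides with the set of $x$ for which $f(x,\cdot)$ is finite $P$-almost surely. On $K$, let $f$ be real-valued, continuous in $\omega$, and locally Lipschitz in $x$ with constant independent of $\omega$. Suppose the integral bound in (2.3) can always be met with a compact set $S$. Suppose also that, for all $x$ and $\nu$, the set $V=\{\omega\mid f(x,\omega)=+\infty\}$ has $P(V)>0$ if and only if $P_\nu(V)>0$. Then all conclusions of Theorem 2.5 hold.*

**Proof.** Conditions (2.1) and (2.2) are assumed, and (2.3) holds because a continuous real function is bounded on a compact set. If $x\notin K$, then $P(V)>0$, so $P_\nu(V)>0$, which gives (2.4). □

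Two points are made explicit here as they are used in the proof in [3]: $f(x,\cdot)$ is finite everywhere for $x\in K$, and the condition on $V$ applies to all $x$ and $\nu$. Separability of $\Omega$, assumed in [3], is not needed.

Truncation and the Lipschitz estimate both appear in [3]. There the truncation level is fixed once $\varepsilon$ is given. One must then bound $|\int g\,dP-\int g_k\,dP|$ in terms of $\varepsilon$, although the hypothesis concerns only the $P_\nu$; this bound is stated in [3] without proof. A separate argument for (1.3) follows. In (2.7) the level $k$ stays free, so no such bound is required, and moving arguments cost just one term in (2.6).

The other proofs we know call on further theory.

- For fixed $x$, one can verify uniform integrability and apply the theorem on convergence of means. Its textbook proofs use Skorokhod's representation [2, Theorem 25.12], or use the portmanteau lemma to control the tail under $P$ [13, Theorem 2.20]. The Lipschitz step must then be added.
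- Feinberg, Kasyanov and Royset [7, Theorem 3.7], extending Zervos [16], obtain epi-convergence from a Fatou lemma for varying measures [6]. Their result also covers varying and semicontinuous integrands, which Theorem 2.5 does not.

The step for fixed $x$ is not claimed as new. In particular, Chugg et al. [4, Proposition B.9] also remove a truncation by monotone convergence, for nonnegative functions. What Theorem 2.5 provides is the whole result in one estimate, with none of the auxiliary theorems just listed.

## 3. The boundary of the effective domain

The proof in [3] checks (1.3) only for $x\in K$. The remaining points cannot be ignored.

**3.1. Example.** Let $\Omega$ be a single point, and let $f(x,\omega)=0$ for $0<x<1$ and $+\infty$ for all other real $x$. Every hypothesis of [3, Theorem 2.8] holds. But

$$E_f^\nu\big(1/(\nu+1)\big)=0\quad\text{and}\quad E_f(0)=+\infty,$$

so (1.3) fails at $0$.

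The argument in [3] works with one Lipschitz constant on all of $K$. The following weaker requirement already determines the epi-limit.

**(3.2)** For every bounded $B\subset K$, there is a constant $L$ such that $|f(x',\omega)-f(x,\omega)|\le L|x'-x|$ for all $x,x'\in B$ and all $\omega$.

**3.3. Proposition.** *Suppose (2.1), (2.3), (2.4) and (3.2) hold. Then the restriction of $E_f$ to $K$ has a continuous real-valued extension $\bar E$ to $\operatorname{cl}K$. With $\bar E=+\infty$ elsewhere, the $E_f^\nu$ epi-converge to $\bar E$. Hence they epi-converge to $E_f$ if and only if $K$ is closed.*

**Proof.** By Theorem 2.5, $E_f$ is finite on $K$. By (3.2), it is Lipschitz on bounded subsets of $K$, so the extension exists.

Let $x\in\operatorname{cl}K$, let $x^\nu\to x$ with $x^\nu\in K$, and let $L$ be the constant for $B=\{y\in K\mid |y-x|<1\}$. For $y\in B$ and large $\nu$, we have $|E_f^\nu(x^\nu)-E_f^\nu(y)|\le L|x^\nu-y|$. Pointwise convergence at $y$ gives

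$$\limsup_{\nu\to\infty}|E_f^\nu(x^\nu)-E_f(y)|\le L|x-y|.$$

Letting $y\to x$ in $B$ yields $E_f^\nu(x^\nu)\to\bar E(x)$. Since $E_f^\nu=+\infty$ off $K$, conditions (1.3) and (1.4) follow for $\bar E$ at every point. Finally, epi-limits are unique, and $\bar E=E_f$ exactly when $K=\operatorname{cl}K$. □

With only local Lipschitz continuity, one might hope to replace closedness of $K$ by lower semicontinuity of $E_f$. This does not work.

**3.4. Example.** Let $\Omega=[0,1]$, $P=\delta_0$ and $P_\nu=\delta_{1/\nu}$, where $\delta_\omega$ is the unit mass at $\omega$. Let $f(x,\omega)=|x-\omega|/x^2$ for $x>0$ and $+\infty$ for $x\le0$. The hypotheses of Corollary 2.8 hold. The function $E_f$, equal to $1/x$ on $K=(0,\infty)$, is lower semicontinuous on $\mathbb R$. Yet $E_f^\nu(1/\nu)=0$, so (1.3) fails at $0$.

Nor can the continuity in Corollary 2.8 be read in the extended-valued sense. On $\Omega=[0,1]$ take $f(x,\omega)=1/\omega$, $P=\delta_1$ and $P_\nu=(1-1/\nu)\delta_1+(1/\nu)\delta_{1/\nu}$. The compact set $S=\Omega$ meets the integral bound, but $E_f^\nu\to2$ while $E_f=1$.

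For the programs with fixed recourse in [3], $K$ is an intersection of closed polyhedra, so the requirement that $K$ be closed costs nothing there.

## 4. Minimizers without the tail condition

Under (3.2), the increments of $f$ in $x$ are bounded functions of $\omega$, and these satisfy (2.3) automatically. Subtracting the integrand at a reference point is a familiar device in robust estimation; see Huber [9].

**4.1. Corollary.** *Suppose (2.1), (2.4) and (3.2) hold, $K$ is closed, and for some $x^0\in K$ the numbers $E_f(x^0)$ and $E_f^\nu(x^0)$, $\nu=1,\dots,$ are finite. Then the functions $E_f^\nu-E_f^\nu(x^0)$ epi-converge and converge pointwise to $E_f-E_f(x^0)$. If $x^\nu$ minimizes $E_f^\nu$ for each $\nu$, every cluster point of $\{x^\nu\}$ minimizes $E_f$.*

**Proof.** The integrand $d(x,\omega)=f(x,\omega)-f(x^0,\omega)$ has the expectation functionals named in the statement, and its effective domain is $K$. It satisfies (2.1), (2.2) and (2.4). By (3.2), it also satisfies (2.3) with $S=\Omega$. Thus Theorem 2.5 applies to $d$, along any subsequence of the $P_\nu$.

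Each $x^\nu$ also minimizes $E_d^\nu$. Along a subsequence with $x^\nu\to\bar x$ we get, for every $y$,

$$E_d(\bar x)\le\liminf E_d^\nu(x^\nu)\le\lim E_d^\nu(y)=E_d(y).\qquad\square$$

**4.2. Application.** Consider a program with complete recourse in which only the right-hand side $h=\omega\in\mathbb R^m$ is random. Let $K=\{x\mid Ax=b,\ x\ge0\}$ be nonempty, and set

$$f(x,h)=cx+\max\{\pi(h-Tx)\mid\pi W\le q\}\quad\text{for } x\in K,$$

with $f=+\infty$ otherwise. The polyhedron $\{\pi\mid\pi W\le q\}$ is assumed nonempty and bounded. Then $f$ is Lipschitz in $x$ on $K$, uniformly in $h$, and is continuous with at most linear growth in $h$.

If $P$ has a finite mean, Corollary 4.1 applies to *any* finitely supported measures converging in distribution to $P$. Cluster points of approximate solutions thus solve the original program, with no uniform bound on the moments of the $P_\nu$.

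The optimal values need not converge. For $f(x,h)=|x-h|$, $P=\delta_0$ and $P_\nu=(1-1/\nu)\delta_0+(1/\nu)\delta_{\nu^2}$, we have $\inf E_f=0$, whereas $\inf E_f^\nu=\nu$ for $\nu\ge2$.

## 5. Extremal measures

For completeness we turn to [3, Theorem 6.9]. Let $\Xi\subset\mathbb R^N$ be compact and let $v_0,\dots,v_M$ be continuous on $\Xi$. Let $\mathcal P$, assumed nonempty, be the set of probability measures $Q$ on $\Xi$ with

$$\int v_i\,dQ\le\alpha_i,\quad 1\le i\le s,\qquad\qquad\int v_i\,dQ=\alpha_i,\quad s<i\le M. \tag{5.1}$$

The extreme points of $\mathcal P$ are described in [3] as the finitely supported members for which the vectors $(1,v_1(\xi),\dots,v_M(\xi))$, with $\xi$ in the support, are linearly independent. When $s>0$ this condition is not sufficient. For $\Xi=\{0,1\}$ and the single constraint $\int\xi\,dQ\le1$, the measure $\frac12(\delta_0+\delta_1)$ satisfies it and is not extreme.

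Only active constraints should be counted. For $Q\in\mathcal P$, let $a_Q(\xi)$ be the vector consisting of $1$ and those $v_i(\xi)$, $1\le i\le M$, for which $\int v_i\,dQ=\alpha_i$.

**5.2. Theorem.** *The set $\mathcal P$ is convex and weak\* compact, and $\mathcal P=\operatorname{cl}\operatorname{co}(\operatorname{ext}\mathcal P)$. The maximum and the minimum of $\int v_0\,dQ$ over $\mathcal P$ are attained at extreme points. A measure $Q\in\mathcal P$ is extreme if and only if it has finite support $\{\xi^1,\dots,\xi^J\}$ and the vectors $a_Q(\xi^1),\dots,a_Q(\xi^J)$ are linearly independent. In that case $J\le M+1$.*

For equality constraints this is due to Karr [10], who builds on Douglas [5]; see also Winkler [15] and Bauch, Nendel and Sgarabottolo [1]. The proof below avoids the Krein–Milman theorem and the column generation used in [3], but its ideas are known and we claim no gain over the recent treatments. Its first half joins Richter's reduction to finite support [12] with a face argument, as do Henrion, Kružík and Weis [8]. Its second half is the perturbation used by Pinelis [11].

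**Proof.** The probability measures on a compact metric space form a weak\* compact set (Prohorov's theorem), and $\mathcal P$ is a closed convex subset. In particular, both optima are attained.

Let $Q\in\mathcal P$, let $w:\Xi\to\mathbb R^r$ be continuous, and put $u=(v_1,\dots,v_M,w)$. The convex hull of the compact set $u(\Xi)$ is compact. It contains $\int u\,dQ$, since every closed half-space containing $u(\Xi)$ does. Hence $\int u\,dQ'=\int u\,dQ$ for some finitely supported probability measure $Q'$, and $Q'\in\mathcal P$.

The members of $\mathcal P$ carried by the support of $Q'$ form a polytope, which is a face of $\mathcal P$. So $Q'$ is a convex combination of extreme points of $\mathcal P$. Every weak\* neighborhood of $Q$ contains $Q'$ for a suitable $w$, and thus $\mathcal P=\operatorname{cl}\operatorname{co}(\operatorname{ext}\mathcal P)$. If $Q$ is optimal and $w=v_0$, the extreme points that occur in $Q'$ are optimal.

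Now let $Q$ be extreme, and let $\xi^1,\dots,\xi^J$ be distinct points of its support. Partition $\Xi$ into Borel sets $B_1,\dots,B_J$, each $B_j$ a relative neighborhood of $\xi^j$, so that $Q(B_j)>0$. Suppose

$$\sum_j c_j\int_{B_j}a_Q\,dQ=0,$$

and put $\phi=\sum_jc_j1_{B_j}$. For small $t>0$, both $(1+t\phi)Q$ and $(1-t\phi)Q$ lie in $\mathcal P$: the total mass and the active constraints are unchanged, and the other constraints remain slack. Their mean is $Q$, so all $c_j$ vanish. The vectors $\int_{B_j}a_Q\,dQ$ are therefore independent, and $J\le M+1$. The support is thus finite. When all its points are listed, these vectors are $Q\{\xi^j\}\,a_Q(\xi^j)$.

Conversely, suppose the stated condition holds and $Q=\frac12(Q_1+Q_2)$ with $Q_1,Q_2\in\mathcal P$. Both measures are carried by the support of $Q$, and both satisfy with equality every constraint active at $Q$. Linear independence determines their weights, so $Q_1=Q_2$. □
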